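# How Simple Can the Boundary Between Two Unsupervised Learners Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Goldberg's restriction of PAC learning, each label class is given to its own learner, each learner outputs a discriminant function, and an input is labeled by comparing the two functions. Goldberg showed that halfplanes are learnable in this way, using boundaries with $\tilde O(1/\epsilon)$ linear pieces. He asked whether the restriction ever rules out proper learning.

We show that it does so for halfplanes. Independently randomized learners whose boundary is always a line cannot guarantee any fixed advantage over guessing with probability above $3/4$. Our main result is that no hypothesis class of bounded V-C dimension suffices for PAC learning. For fixed $\delta<1/4$, error $\epsilon$ requires V-C dimension $\Omega(\log(1/\epsilon))$, even if the learners share randomness and each knows its own distribution exactly. The same construction shows that $\Omega(\epsilon^{-1}\log(1/\epsilon))$ examples are needed, against $O(\epsilon^{-1})$ in standard PAC learning.

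One algorithm attains both bounds when the learners know their labels and the positive class lies above the target line. The lower bounds already hold in that case. Without those two assumptions we achieve V-C dimension $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$.

## 1 Introduction

Many classifiers are trained one class at a time. A model is fitted to each class, and an input receives the label of the model that scores it highest. Goldberg [6, 7] formalized this practice as a restriction of PAC learning.

The family of models limits the boundaries that can arise. Nearest-centroid rules give lines, and Gaussian models give conics. If the two classes are separated by a line, either family can express a perfect classifier. The difficulty is that the two models must be chosen separately, and each must work against every model that the other learner might produce.

### 1.1 Main Research Questions

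The last question in [6] is whether some concept class is properly PAC-learnable, but not properly learnable by two unsupervised learners. Halfplanes are a natural test case, because they are learnable in the framework and only the form of the hypothesis is in doubt. The algorithm in section 3.4 of [6] takes $\tilde O(\epsilon^{-2})$ examples and produces a boundary with $\tilde O(\epsilon^{-1})$ pieces. A learner that sees both classes can output a single line from $O(\epsilon^{-1})$ examples [3].

We ask how much of this difference can be removed. For a fixed uncertainty $0<\delta<1/4$, the answers are as follows.

1. Proper learners with independent randomness cannot achieve error $1/2-\gamma$ for any $\gamma>0$ (theorem 2).
2. Any hypothesis class that supports error $\epsilon$ has V-C dimension $\Omega(\log(1/\epsilon))$, however much data is available. Whatever hypotheses are used, $\Omega(\epsilon^{-1}\log(1/\epsilon))$ examples are needed. Both bounds hold even for learners that know their labels, share randomness, and are promised that the positive side is the upper one (theorem 3).
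3. With known labels and that promise, one algorithm matches both bounds (theorem 4).
4. In the original setting of [6], with unknown labels and arbitrary halfplanes, it suffices to use unions of $O(\log^2(1/\epsilon))$ trapezoids (theorem 5).

In particular, every fixed finite-dimensional exponential family has a positive worst-case error on linearly separable planar data, under every method of fitting it one class at a time.

We know of no earlier lower bound on hypothesis complexity for halfplanes in this framework. Palmer and Goldberg [10] relate classification error to the accuracy of estimates of the class distributions. Our learners need not estimate anything.

The closest construction that we know of is due to Kane, Livni, Moran and Yehudayoff [8]. They use recursively placed affine copies to prove that two parties must exchange $\tilde\Omega(\log(1/\epsilon))$ examples to learn a halfplane, and we use the same kind of recursion. Their bound does not apply here, since a discriminant function can encode an entire sample. Moreover, halfplanes are properly learnable in their model with polylogarithmic communication.

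Our obstruction is that comparisons of real numbers cannot form a cycle. For linear discriminant functions this obstruction is familiar: pairwise separable sets need not be separable by one linear score per set [1]. We show that it affects arbitrary discriminant functions, and that it can be made to occur at logarithmically many scales in one instance.

### 1.2 Formalizing the Learning Framework

An *instance* consists of a concept $c$, a distribution $P$ on $c$, and a distribution $Q$ on its complement. Learner $A$ draws examples from $P$ and learner $B$ draws examples from $Q$. They output measurable functions $f_A$ and $f_B$, whose values we call *scores*. We allow scores of $\pm\infty$, which a common increasing transformation would remove. Likelihoods are a special case.

The regions *claimed* by the learners are
$$R_A=\{f_A>f_B\},\qquad R_B=\{f_B>f_A\}.$$
Ties are broken by a fair coin. The *error* is the average of the misclassification probabilities under $P$ and under $Q$. This is within a factor of two of the larger of them. The pair *$(\epsilon,\delta)$-learns* a class if, on every instance, the error is at most $\epsilon$ with probability at least $1-\delta$.

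We distinguish two versions of the framework.

- *Anonymous* learners, as in [6], run the same algorithm with independent randomness.
- *Informed* learners know their labels, so may run different algorithms, and may share a random string.

A lower bound for informed learners also applies to anonymous ones.

The pair learns *with hypothesis class $\mathcal H$* if success additionally requires $R_A\in\mathcal H$. The class $\mathcal H$ may depend on $\epsilon$ and $\delta$. Our upper bounds control $R_B$ as well.

A pair is *proper* for halfplanes if, on every run, either some line has one open side contained in $R_A$ and the other in $R_B$, or one learner claims the whole plane.

### 1.3 Notation and Terminology

We identify a non-vertical line with the affine function of which it is the graph. An *upper halfplane* is a set $\{(x,y):y>\ell(x)\}$ with $\ell$ affine.

The *range* of a finite set $S\subset\mathbf R^2$ is the closed interval spanned by its abscissae. For $x$ in the range, $\phi_S(x)$ and $\psi_S(x)$ are the lowest and highest ordinates of the convex hull of $S$ over $x$. Outside the range we put $\psi_S(x)=-\infty$. The function $\phi_S$ is convex and $\psi_S$ is concave.

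We use Sauer's lemma [11]: a class of V-C dimension $d$ has at most $\sum_{i\le d}\binom ti$ traces on $t$ points. For $1\le d\le t$ this sum is at most $(et/d)^d$.

## 2 General Results

This section gives a condition on a concept class that forces both complex hypotheses and large samples. Section 3.2 verifies the condition for halfplanes.

The condition describes a family of instances, each having $t$ critical points. At any critical point we can switch among four instances, in which that point is alternately positive and negative. Apart from the point itself, each learner sees only two different data sets among the four.

**Definition 1.** An *$(N,t)$-switching system* for a concept class consists of a set $Z$ of $N$ points and two further points $z^+,z^-$. For each map $\pi:Z\to\{1,2,3,4\}$ it specifies sets $U_\pi,V_\pi,K_\pi\subseteq Z$ with the following properties.

- **(S1)** Some concept contains $U_\pi\cup\{z^+\}$ and is disjoint from $V_\pi\cup\{z^-\}$.
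- **(S2)** $|K_\pi|=t$. A point $z\in K_\pi$ belongs to $U_\pi$ if $\pi(z)$ is odd, and to $V_\pi$ if $\pi(z)$ is even.
- **(S3)** Let $z\in K_\pi$, and let $\pi_i$ be $\pi$ with its value at $z$ reset to $i$. Then $z\in K_{\pi_i}$ for all $i$. Moreover, after $z$ is deleted from each set,
$$U_{\pi_1}=U_{\pi_4},\quad U_{\pi_2}=U_{\pi_3},\quad V_{\pi_1}=V_{\pi_2},\quad V_{\pi_3}=V_{\pi_4}.$$

Call $z\in K_\pi$ *missed* if $\pi(z)$ is odd and $z\notin R_A$, or if $\pi(z)$ is even and $z\in R_A$. A missed point is misclassified with probability at least $1/2$. Let $M$ be the set of missed points.

Fix $\delta<1/4$ and put $q=(1/4-\delta)/3$.

**Lemma 1.** *Let $\pi$ be uniformly random. Let $\omega$ be a random variable independent of $\pi$ that determines a set $Y\subseteq Z$, with $\Pr[z\in Y]\le q$ for each $z$. Suppose that $f_A$ is a function of $(\omega,U_\pi\cap Y)$ and $f_B$ is a function of $(\omega,V_\pi\cap Y)$. Then*
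$$\Pr[\,|M|\ge qt\,]\ge\delta+q.$$

*Proof.* Fix $z$, and condition on $\omega$ and on all values of $\pi$ other than $\pi(z)$. By (S3), this determines whether $z\in K_\pi\setminus Y$. Suppose that $z$ lies in this set.

By (S3) again, $A$ gives $z$ one score $a_{14}$ when $\pi(z)\in\{1,4\}$, and one score $a_{23}$ otherwise. Likewise $B$ gives it scores $b_{12}$ and $b_{34}$. If $z$ were missed for none of the four values of $\pi(z)$, we would have
$$a_{14}>b_{12}\ge a_{23}>b_{34}\ge a_{14},$$
which is impossible. So $z$ is missed with conditional probability at least $1/4$.

Since $K_\pi$ and $Y$ are independent, $\Pr[z\in M]\ge\frac{1-q}{4}\Pr[z\in K_\pi]$. Summing over $z$ gives $\mathbf E|M|\ge(1-q)t/4$. As $|M|\le t$,
$$\Pr[\,|M|\ge qt\,]\ge\frac{1-q}{4}-q\ge\delta+q.\qquad\Diamond$$

**Theorem 1.** *Suppose that a concept class has an $(N,t)$-switching system, and consider any informed pair of learners.*

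*(a) Let $\epsilon<1/(4N+4)$. Suppose that the pair $(\epsilon,\delta)$-learns with a hypothesis class of V-C dimension $d$, where each learner may be given its own distribution exactly. Then*
$$\sum_{i\le d}\binom ti\ \ge\ q\,e^{q^2t}.$$
*Hence $d\ge c_0t$ for $t\ge t_0$, where $c_0>0$ and $t_0$ depend only on $\delta$.*

*(b) If each learner draws at most $qN/2$ examples, then on some instance the error is at least $qt/(4N)$ with probability greater than $\delta$.*

*Proof.* (a) Choose $\pi$ uniformly, and put each point of $Z$ into $Y$ independently with probability $q$. Let $P$ be uniform on $(U_\pi\cap Y)\cup\{z^+\}$, and let $Q$ be uniform on $(V_\pi\cap Y)\cup\{z^-\}$. This is an instance by (S1).

Let $\omega$ consist of $Y$ and all randomness used by the learners, including any used to simulate sampling. Lemma 1 applies. Therefore, with probability at least $q$, the learners succeed and $|M|\ge qt$.

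By (S2), a missed point in $Y$ belongs to the support of $P$ or $Q$. It contributes at least $1/(4N+4)>\epsilon$ to the error. So success implies $M\cap Y=\emptyset$.

Now condition on $\pi$. The set $M$ is determined by $R_A\cap K_\pi$. On success it therefore belongs to a family of at most $\sum_{i\le d}\binom ti$ sets, and this family depends only on $\pi$ and the hypothesis class. A fixed set of size at least $qt$ avoids $Y$ with probability at most $e^{-q^2t}$. A union bound gives the displayed inequality.

For large $t$ its right side is at least $e^{q^2t/2}$. Then $d\ge1$, and either $d>t$ or $(d/t)\ln(et/d)\ge q^2/2$. This bounds $d/t$ away from zero.

(b) Define $P$ by drawing $z$ uniformly from $Z$, returning $z$ if $z\in U_\pi$, and returning $z^+$ otherwise. Define $Q$ in the same way from $V_\pi$ and $z^-$.

Let $\omega$ consist of $\lfloor qN/2\rfloor$ uniform draws for each learner, together with the learners' randomness. Let $Y$ be the set of points drawn. Then $\Pr[z\in Y]\le q$, and lemma 1 applies. Each missed point contributes at least $1/(4N)$ to the error. Averaging over $\pi$ gives the required instance. ◊

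For the upper bounds we use the stable compression argument of Bousquet, Hanneke, Moran and Zhivotovskiy [3]. We include its proof in the form that we need.

**Lemma 2.** *Let $E$ map finite sets to measurable sets, with $E(S)\cap S=\emptyset$. Suppose that each $S$ has a subset $S_0$ of size at most $k$ such that $E(S')=E(S)$ whenever $S_0\subseteq S'\subseteq S$. If $S$ consists of $m$ independent draws from $\mu$, then for $0<\epsilon\le1$,*
$$\Pr[\mu(E(S))>\epsilon]\le4^ke^{-\epsilon m/4}.$$

*Proof.* The bound is trivial if $m<2k$. Otherwise divide the draws into $2k$ blocks, each of size at least $m/(4k)$. Some $k$ blocks contain $S_0$, and their union $S'$ satisfies $E(S')=E(S)$. Hence $E(S')$ contains none of the remaining draws, which number at least $m/4$.

For a fixed choice of $k$ blocks, the probability that this happens with $\mu(E(S'))>\epsilon$ is at most $e^{-\epsilon m/4}$. There are at most $4^k$ choices. ◊

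## 3 Linear Separators in the Plane

Sections 3.1 and 3.2 contain the lower bounds. Sections 3.3 and 3.4 give algorithms for informed and anonymous learners respectively.

### 3.1 Proper Learners

For proper learners one cycle is enough. We arrange segments like the blades of a pinwheel. The last step of the proof is the classical $3/4$ bound for cycles of independent random variables [12].

**Theorem 2.** *Let $0<\gamma\le1/2$. Consider a proper pair of learners with independent randomness. They may know their labels and their own distributions. On some halfplane instance their error exceeds $1/2-\gamma$ with probability at least $1/4$.*

*Proof.* Choose an even $n$ such that $\alpha=2\pi/n\le\gamma/100$. Let $\rho$ be counterclockwise rotation through $\alpha$. Write $z_u=(1,u)$, and let $\mu_i$ be uniform on $\{\rho^iz_u:1\le u\le2\}$, with indices modulo $n$.

The first coordinate of $\rho z_u-z_u$ is $\cos\alpha-1-u\sin\alpha\le-\alpha/2$. So consecutive segments are strictly separable. Assign the even segments to $A$ and the odd ones to $B$. Each consecutive pair is then an instance.

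We claim that if the error on $(\mu_i,\mu_{i+1})$ is at most $1/2-\gamma$, then the holder of $\mu_{i+1}$ claims the origin. By rotation we may take $i=0$.

Let $g(z)\in\{0,\frac12,1\}$ be the probability that $z$ is assigned to the holder of $\mu_1$. The error bound says that
$$\int_1^2\big(g(\rho z_u)-g(z_u)\big)\,du\ge2\gamma.$$
In particular $g$ is not constant. By properness there are a unit vector $\nu$ and a number $b$ such that $g=1$ where $\nu\cdot z>b$, and $g=0$ where $\nu\cdot z<b$.

The integrand is positive at two values of $u$ at least $\gamma$ apart. At each of them,
$$\nu\cdot z_u\le b\le\nu\cdot\rho z_u,\qquad|\rho z_u-z_u|\le3\alpha.$$
Comparing the two values gives $|\nu_2|\le3\alpha/\gamma\le0.03$, so $|\nu_1|\ge0.99$. If $\nu_1$ were positive, then $\nu\cdot(\rho z_u-z_u)\le-0.49\alpha+0.09\alpha<0$, a contradiction. Hence $\nu_1\le-0.99$, and $b\le-0.99+0.06+3\alpha<0$. This proves the claim.

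Let $X_i$ be the score given to the origin by the holder of $\mu_i$, and let $m_i$ be a median of $X_i$. For some $i$ we have $m_{i+1}\le m_i$. By independence, $X_{i+1}\le m_{i+1}\le m_i\le X_i$ with probability at least $1/4$. In that event the holder of $\mu_{i+1}$ does not claim the origin. ◊

### 3.2 Learners with Arbitrary Hypotheses

An improper hypothesis can escape a single cycle by bending its boundary. We therefore nest cycles inside one another.

**The Construction.** Let $o$ be the origin. The table lists four lines $\ell_i$, a point $p_i$ on each, and two pairings $i\mapsto i^+$ and $i\mapsto i^-$. The last three columns give the signed vertical heights of the indicated points above $\ell_i$.

| $i$ | $\ell_i(x)$ | $p_i$ | $i^+$ | $i^-$ | $o$ | $p_{i^+}$ | $p_{i^-}$ |
|---|---|---|---|---|---|---|---|
| 1 | $2x-2$ | $(2,2)$ | 4 | 2 | $2$ | $22$ | $-2$ |
| 2 | $x+2$ | $(6,8)$ | 3 | 1 | $-2$ | $2$ | $-2$ |
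| 3 | $-2x-2$ | $(-2,2)$ | 2 | 4 | $2$ | $22$ | $-2$ |
| 4 | $-x+2$ | $(-6,8)$ | 1 | 3 | $-2$ | $2$ | $-2$ |

Let $s_i$ be the slope of $\ell_i$, put $\kappa=1/100$, and define
$$F_i(x,y)=p_i+(\kappa x,\ \kappa s_ix+\kappa^2y).$$
Each $F_i$ preserves the relations of lying above and below a non-vertical line.

For a word $u=u_1\cdots u_j$ over $\{1,2,3,4\}$, put $F_u=F_{u_1}\circ\cdots\circ F_{u_j}$. The empty word gives the identity. Let $z_u=F_u(o)$, and let $L_u$ be the image of the $x$-axis under $F_u$.

**Lemma 3.** *The points $z_u$ are distinct and lie in $W=[-10,10]^2$. If $u$ begins with the letter $i$, then:*

*(a) the heights of $z_u$ and $p_i$ above any $\ell_j$ differ by less than $1/2$;*

*(b) $|L_u(x)-\ell_i(x)|<1/2$ for $|x|\le10$.*

*Proof.* A point of $F_i(W)$ differs from $p_i$ by at most $0.1$ horizontally and $0.201$ vertically. So the four sets $F_i(W)$ lie in $W$, are disjoint, and omit $o$. The maps are injective, and the first assertion follows by induction. Part (a) follows because $0.201+2(0.1)<1/2$.

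Let $x_i$ be the abscissa of $p_i$. The map $F_i$ sends the line $\sigma x+\beta$ to the line
$$\ell_i(x)+\kappa\sigma(x-x_i)+\kappa^2\beta.$$
Suppose $|\sigma|,|\beta|\le3$. For $|x|\le10$ the image differs from $\ell_i$ by at most $0.48+0.0003$. Its slope and intercept again have absolute value at most $3$. Induction from the $x$-axis proves (b). ◊

Fix $t\ge1$. Let $Z=\{z_u:|u|<t\}$, which has $N_t=(4^t-1)/3$ points, and let $z^\pm=(0,\pm10)$. Given $\pi$, write $\pi(u)$ for $\pi(z_u)$. We regard it as a pointer from the word $u$ to one of its four children.

Following the pointers from the empty word gives a word $w$ of length $t$. Call a word *$A$-reachable* if it can be reached from the empty word by steps that append to the current word $v$ either $\pi(v)$ or $\pi(v)^+$. Define *$B$-reachable* in the same way, using $\pi(v)$ and $\pi(v)^-$. For words $u$ of length less than $t$, put
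$$\begin{aligned}
U_\pi&=\{z_u: u\text{ is $A$-reachable and }\pi(u)\text{ is odd}\},\\
V_\pi&=\{z_u: u\text{ is $B$-reachable and }\pi(u)\text{ is even}\},\\
K_\pi&=\{z_u: u\text{ is a prefix of }w\}.
\end{aligned}$$
Thus each learner's points are indexed by part of a binary subtree, and the two subtrees share only the path to $w$.

**Lemma 4.** *These sets form an $(N_t,t)$-switching system for upper halfplanes.*

*Proof.* For (S1), take the upper halfplane bounded by $L_w$. By lemma 3(b) it contains $z^+$ and omits $z^-$.

Let $z_u\in U_\pi$, and let $v$ be the longest common prefix of $u$ and $w$. Write $u=vu'$ and $w=vw'$. The word $w'$ is nonempty and begins with $i=\pi(v)$. There are two cases.

- If $u'$ is empty, then $i$ is odd, and $z_{u'}=o$ has height $2$ above $\ell_i$.
- Otherwise $u'$ begins with $i^+$. By the table and lemma 3(a), $z_{u'}$ has height greater than $3/2$ above $\ell_i$.

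In both cases lemma 3(b) puts $z_{u'}$ strictly above $L_{w'}$. Applying $F_v$ puts $z_u$ strictly above $L_w$. The same argument, with even pointers and $i^-$, puts $V_\pi$ strictly below $L_w$.

Property (S2) holds because every prefix of $w$ is reachable for both learners.

For (S3), changing the pointer at a prefix $u$ of $w$ leaves the path to $u$ intact. The set of $A$-reachable words depends on $\pi(u)$ only through the pair $\{\pi(u),\pi(u)^+\}$, which is $\{1,4\}$ or $\{2,3\}$. For $B$ the pair is $\{1,2\}$ or $\{3,4\}$. Given these pairs, the parity of $\pi(u)$ affects only the membership of $z_u$. ◊

**Theorem 3.** *Fix $\delta<1/4$, and suppose that an informed pair $(\epsilon,\delta)$-learns upper halfplanes. The following hold as $\epsilon\to0$, with constants depending only on $\delta$.*

*(a) Any hypothesis class with which it learns has V-C dimension $\Omega(\log(1/\epsilon))$. This remains true if each learner is given its own distribution exactly.*

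*(b) If each learner draws at most $m$ examples, then $m=\Omega(\epsilon^{-1}\log(1/\epsilon))$.*

*Proof.* (a) Take the largest $t$ with $4^{t+1}<1/\epsilon$. Since $4N_t+4\le4^{t+1}$, theorem 1(a) applies.

(b) Take the largest $t$ with $qt/(4N_t)>\epsilon$. Theorem 1(b) gives $m>qN_t/2$. By maximality of $t$ and the inequality $N_{t+1}\le5N_t$,
$$N_t\ge\frac{q(t+1)}{20\epsilon}.$$
Since $N_t<4^t$, this also shows that $t=\Omega(\log(1/\epsilon))$. The bound follows. ◊

**Corollary 1.** *There is an absolute constant $C$ with the following property. Suppose that the region $R_A$ of an informed pair always lies in a class of V-C dimension at most $d$, where $d\ge1$. Then on some upper halfplane instance the error exceeds $2^{-Cd}$ with probability greater than $1/5$, regardless of sample size.*

*Proof.* Apply theorem 3(a) with $\delta=1/5$ and $\epsilon=2^{-Cd}$, for $C$ sufficiently large. ◊

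For example, suppose that both learners choose positive densities from an exponential family with $D$ sufficient statistics. Their log-likelihood ratio lies in a fixed vector space of dimension at most $D+1$. The positivity sets of such a space have V-C dimension at most $D+1$ [5], so the corollary applies.

The hard instances need only modest precision. Their coordinates are multiples of $10^{-4t}$ in $[-10,10]$, and so have $O(\log(1/\epsilon))$ bits.

### 3.3 An Optimal Algorithm for Informed Learners of Upper Halfplanes

Say that a set has *$k$ pieces* if the $x$-axis can be partitioned into at most $k$ intervals, over each of which the set agrees with a halfplane. Here intervals may be single points, and halfplanes may be open, closed, empty or the whole plane.

*Remark 1.* The sets with $k$ pieces have V-C dimension less than $4k$. To see this, sort $4k$ points by abscissa and divide them into consecutive groups of four. Give each group a labeling that no halfplane realizes. Each group must then meet at least two intervals, which requires $k+1$ intervals in all. Theorem 3(a) therefore also gives a lower bound of $\Omega(\log(1/\epsilon))$ on the number of pieces.

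**Theorem 4.** *For $0<\epsilon,\delta\le1/2$, informed learners can $(\epsilon,\delta)$-learn upper halfplanes in polynomial time, without shared randomness, from*
$$m=O\big(\epsilon^{-1}(\log(1/\epsilon)+\log(1/\delta))\big)$$
*examples each. Both claimed regions have $O(\log m)$ pieces.*

Learner $A$ builds a hierarchy of outer approximations to its convex hull, in the spirit of Dobkin and Kirkpatrick [4]. Its supporting lines are the bridges used by Kirkpatrick and Seidel [9]. The scores are chosen so that only one path of the hierarchy can contribute to the boundary.

**The Algorithm.** Learner $B$ draws a sample $T$ of size $m$. It gives $(x,y)$ the score $+\infty$ if $y\le\psi_T(x)$, and the score $\psi_T(x)$ otherwise.

Learner $A$ does the following.

1. Draw samples $S_1,S_2$ of size $m$ each, and put $S=S_1\cup S_2$.
2. Store the distinct abscissae of $S_1$ in a balanced binary search tree, with at most $h=\lceil\log_2(m+1)\rceil$ nodes on any path. A search for $x$ ends at a node equal to $x$ or in a *gap*, meaning a maximal open interval that contains no node.
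3. For each node $\xi$, consider the affine functions lying on or below every point of $S$. Among those whose value at $\xi$ is largest, let $\lambda_\xi$ be the one whose slope has least absolute value.
4. Suppose that the search for $x$ visits $\xi_1,\xi_2,\ldots$. The *levels* at $x$ are the numbers $\max_{i\le j}\lambda_{\xi_i}(x)$, for $j=1,2,\ldots$. The score of $(x,y)$ is the highest level that is at most $y$, or $-\infty$ if there is none.

In step 3 the largest value is $\phi_S(\xi)$. The slopes attaining it form a nonempty closed interval, so $\lambda_\xi$ is unique.

In step 4, the least level exceeding a number $\tau$ is the value at $x$ of the first line on the search path that exceeds $\tau$ there. The same holds with "at least $\tau$" in place of "exceeding $\tau$".

**Proving That the Boundary is Simple.** Let $\ell$ be the target line. Define the *contact path* by starting at the root, going left at $\xi$ if the slope of $\lambda_\xi$ is at least that of $\ell$, and going right otherwise. It ends in a gap $G$.

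Call its lines $\lambda_1,\ldots,\lambda_r$, where $r\le h$, the *contact lines*. Let $r(x)$ be the number of nodes that this path shares with the search for $x$.

**Lemma 5.** *If $x\in G$, the search for $x$ follows the contact path. If $x\notin G$, then $\lambda_{r(x)}(x)>\ell(x)$.*

*Proof.* The first assertion is immediate. For the second, let $\xi$ be the last shared node. Since $S$ lies strictly above $\ell$, we have $\lambda_\xi(\xi)>\ell(\xi)$.

The search for $x$ either stops at $\xi$ or turns away from the contact path there. So if $\lambda_\xi-\ell$ has nonnegative slope then $x\ge\xi$, and if it has negative slope then $x\le\xi$. In both cases it is positive at $x$. ◊

Write $\psi=\psi_T$. Let $\theta(x)$ be the least level greater than $\psi(x)$, and let $\theta'(x)$ be the least level that is at least $\psi(x)$. Each is $+\infty$ if there is no such level. Since $\psi\le\ell$, lemma 5 shows that each finite value is given by the first qualifying line among $\lambda_1,\ldots,\lambda_{r(x)}$.

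From the scores,
$$R_A=\{(x,y):y\ge\theta(x)\}.$$
Over the range of $T$, the region $R_B$ is given by $y<\theta'(x)$ where $\theta'(x)>\psi(x)$, and by $y\le\theta'(x)$ where $\theta'(x)=\psi(x)$. Elsewhere $R_B$ is empty.

By concavity, the sets $\{\psi\ge\lambda_j\}$ and $\{\psi>\lambda_j\}$ are intervals. Cut the $x$-axis at their endpoints, at the nodes of the contact path, and at the ends of the range of $T$. Treat each cut point as an interval of its own. This gives at most $10h+5$ intervals. On each of them, $r(x)$ and all comparisons of $\psi$ with the contact lines are constant. Hence both regions have $10h+5$ pieces.

**Proving That the Algorithm is PAC.** By lemma 5, a positive point that $A$ fails to claim lies over $G$ or strictly below a contact line. We bound these two sources of error, and then treat the negative points.

*Points over $G$.* Except with probability $(m+1)(1-\epsilon/2)^{m-1}$, the vertical strip over every gap has $P$-mass at most $\epsilon/2$.

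Indeed, a gap begins at a point $x_0$ that is $-\infty$ or one of the $m$ sampled abscissae. If its strip has mass greater than $\epsilon/2$, the gap contains the shortest interval $(x_0,x_1]$ whose strip has mass at least $\epsilon/2$. All the other draws in $S_1$ must avoid that strip. A union bound over the $m+1$ choices gives the claim.

*Points below a contact line.* Condition on $S_1$. Let $E(S_2)$ be the union of the open halfplanes below the contact lines. It is disjoint from $S_2$.

Consider the plane of affine functions. Those strictly preferred to $\lambda_\xi$ in step 3 form a convex set, and each point of $S$ imposes a convex constraint. These sets have no common member, although the constraints alone do. By Helly's theorem, at most two points of $S$ already exclude every preferred function.

Retain these points for each contact node. Deleting any other points of $S_2$ then changes neither the contact lines nor the contact path. Lemma 2 with $k=2h$ gives $P(E(S_2))\le\epsilon/2$, except with probability $4^{2h}e^{-\epsilon m/8}$.

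*Negative points.* Condition on $A$'s data. Let $C$ range over the whole plane and the $2r$ halfplanes $\{y\ge\lambda_j(x)\}$ and $\{y>\lambda_j(x)\}$. Put
$$E(T)=\bigcup_C\{(x,y)\in C: x\text{ is outside the range of }T\cap C\}.$$
This set is disjoint from $T$. Retaining a leftmost and a rightmost point of each nonempty $T\cap C$ shows that lemma 2 applies with $k=4h+2$.

Every point $(x,y)$ that $B$ fails to claim belongs to $E(T)$. This is clear if $x$ is outside the range of $T$. Otherwise $y>\psi(x)$, and $y\ge\lambda_j(x)\ge\psi(x)$ for some $j$. There are two cases.

- If $\lambda_j(x)>\psi(x)$, take $C=\{y\ge\lambda_j\}$. If $x$ were in the range of $T\cap C$, we would have $\psi(x)\ge\lambda_j(x)$.
- If $\lambda_j(x)=\psi(x)$, take $C=\{y>\lambda_j\}$. If $x$ were in the range of $T\cap C$, we would have $\psi(x)>\lambda_j(x)$.

So the error under $Q$ is at most $\epsilon$, except with probability $4^{4h+2}e^{-\epsilon m/4}$.

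The three failure probabilities sum to $O(m^8e^{-\epsilon m/8})$. This is at most $\delta$ for a sample size of the stated order, which proves theorem 4. ◊

**Corollary 2.** *Fix $0<\delta<1/4$. For informed learners of upper halfplanes, the least possible V-C dimension of a hypothesis class and the least possible number of pieces are both $\Theta(\log(1/\epsilon))$. The sample complexity is $\Theta(\epsilon^{-1}\log(1/\epsilon))$.*

### 3.4 An Algorithm for Anonymous Learners

An anonymous learner does not know whether its class is the upper one. It can, however, use $A$'s rule below its convex hull and $B$'s rule above it.

By a *trapezoid* we mean a set in which $x$ ranges over an interval, and $y$ is subject to at most one affine lower bound and one affine upper bound. The bounds may be strict or weak.

**Theorem 5.** *Fix $\delta>0$. Anonymous learners can $(\epsilon,\delta)$-learn arbitrary halfplanes in polynomial time, with each claimed region a union of $O(\log^2(1/\epsilon))$ trapezoids. This hypothesis class has V-C dimension $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$.*

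**The Algorithm.** Each learner draws one sample $S$ of size $m$ and builds the tree of section 3.3 with $S_1=S$. Over each bounded gap, $\phi_S$ is affine. Attach that gap to the tree as a leaf, carrying this affine function as its line. Then for every $x$ in the range of $S$, the highest level is $\phi_S(x)$.

The score of $(x,y)$ is

- $-\infty$, if $x$ is outside the range of $S$;
- $+\infty$, if $(x,y)$ is in the convex hull;
- $\psi_S(x)$, if it is above the hull;
- the score of step 4, if it is below the hull.

**Lemma 6.** *Let $\lambda$ be any line, and consider the points $x$ in the range of $S$ with $\lambda(x)<\phi_S(x)$. They can be partitioned into $O(h)$ intervals, on each of which the least level greater than $\lambda(x)$ and the least level at least $\lambda(x)$ are affine functions of $x$.*

*Proof.* If $\{\phi_S\le\lambda\}$ is nonempty, it is an interval $[c_1,c_2]$. Otherwise let $c_1=c_2$ minimize $\phi_S-\lambda$, and treat this point as an interval of its own. By symmetry it suffices to consider $x>c_2$.

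Take the path that goes right at nodes $\xi\le c_2$ and left at all other nodes. The search for $x$ follows it either to its leaf or to a node with $c_2<\xi\le x$. At the leaf, the line has value $\phi_S(x)>\lambda(x)$. At such a node,
$$(\lambda_\xi-\lambda)(c_2)\le(\phi_S-\lambda)(c_2)\le(\phi_S-\lambda)(\xi)=(\lambda_\xi-\lambda)(\xi),$$
and the last quantity is positive. So $\lambda_\xi-\lambda$ is nondecreasing, and is positive at $x$.

Both levels therefore come from lines on this one path. Cut the axis at its nodes and at the crossings of its lines with $\lambda$. ◊

**Proving That the Algorithm is PAC.** The two samples have disjoint compact convex hulls, so a non-vertical line $\ell$ strictly separates them. Rename the learners so that $A$ holds the upper sample $S$ and $B$ holds the lower sample $T$. Each learner claims its entire sample.

Where $x$ lies in the range of only one sample, its learner claims exactly the points on or above its root line. Outside both ranges nothing is claimed. It remains to describe the regions over the common range.

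Define $A$'s contact path using $\ell$, now including its leaf. A *contact level* at $x$ is a level produced by the part of the search that follows this path. By lemma 5 and the definition of the leaf line, the highest contact level exceeds $\ell(x)$.

The contact levels divide each vertical line into layers. Below the lowest one, $A$ claims nothing, and $B$ claims the points on or above its own root line. This contributes one trapezoid.

Now fix a contact line $\lambda=\lambda_j$. It begins a layer at those $x$ whose search visits it and for which $\lambda(x)$ exceeds all earlier contact lines. These $x$ form an interval. The layer includes $\lambda(x)$ and extends up to, but not including, the next contact level. It is unbounded if there is no such level.

The upper boundary of the layer has $O(h)$ affine parts, obtained by cutting at the contact nodes and at the crossings of $\lambda$ with the other contact lines. Throughout the layer, $A$'s score is at least $\lambda(x)$, with equality unless the layer is the top one. There are four cases.

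1. If $\lambda(x)>\psi_T(x)$, then $A$ claims the whole layer. The top layer always falls under this case.
2. If $\lambda(x)=\psi_T(x)$, then $B$ claims its lowest point, and the other points are tied.
3. If $\phi_T(x)\le\lambda(x)<\psi_T(x)$, then $B$ claims the whole layer.
4. If $\lambda(x)<\phi_T(x)$, then $A$ claims the part strictly below the least level of $B$ that is at least $\lambda(x)$. Learner $B$ claims the part on or above its least level greater than $\lambda(x)$.

By convexity and concavity, these cases occupy $O(1)$ intervals. Lemma 6, applied to $T$, subdivides case 4 into $O(h)$ intervals. So each contact line contributes $O(h)$ trapezoids, and each claimed region is a union of $O(h^2)$ trapezoids.

We finish with two results of [2]. First, unions or intersections of $k$ sets from a class of bounded V-C dimension have V-C dimension $O(k\log k)$. Our regions therefore lie in a class of dimension $d=O(h^2\log h)$.

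Second, suppose $m\ge C\epsilon^{-1}(d\log(1/\epsilon)+\log(2/\delta))$ for a suitable constant $C$. Then with probability at least $1-\delta/2$, every member of the class that contains the whole sample has mass at least $1-\epsilon$.

Apply this to both $P$ and $Q$. Since $h=O(\log m)$, the condition holds for some $m$ polynomial in $1/\epsilon$. For this $m$ we have $h=O(\log(1/\epsilon))$, which proves theorem 5. ◊

## 4 Conclusion and Open Problems

Halfplanes answer the question in [6] about proper learning. They are properly learnable in the standard setting, and learnable by two unsupervised learners, but the two properties cannot be had together. The boundaries in [6] can be made exponentially simpler, yet their complexity must grow as $\epsilon$ decreases.

Our bounds match for informed learners of upper halfplanes. We have not determined the exact order for anonymous learners of arbitrary halfplanes. There the least V-C dimension lies between $\Omega(\log(1/\epsilon))$ and $O(\log^2(1/\epsilon)\log\log(1/\epsilon))$. The second logarithm comes from case 4 of section 3.4, where a point lies below both convex hulls and the two hierarchies interact. It would be interesting to know whether this cost can be avoided.

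Theorem 2 uses the independence of the learners. With shared randomness, corollary 1 still gives proper learners a positive worst-case error, but we do not know whether they can achieve a fixed advantage over guessing on arbitrary halfplanes.
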